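# Growth of Topology Representing Networks on Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**—*For each input pattern, the competitive Hebb rule of Martinetz and Schulten connects the two units whose pointers are closest to the pattern. In the plane, Euler's formula limits a network of $N$ units to $3N$ connections. In dimension $D\ge3$ it can acquire order $N^2$ connections, and we ask how fast this can happen. For fixed pointers placed arbitrarily in a convex body of $\mathbb R^D$, and $t\ge N$ independent patterns of bounded density, the expected number of connections is shown to be $O\big(N^{2/D}t^{1-2/D}\log^{4/D}(2t/N)\big)$. For uniform input this bound is attained, up to the logarithmic factor, until it reaches order $N^2$. The proof gains one dimension over the classical estimate for a single convex polyhedron by charging each connection to a ridge of one of its two Voronoi polyhedra. For dense pointers on a polyhedral manifold the upper bound holds with the intrinsic dimension in place of $D$. For connections of lifetime $T$, and input on a convex body with density bounded above and below, it holds at all times with $T$ in place of $t/N$.*

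**Keywords**—Competitive Hebb rule, Delaunay triangulation, Second-order Voronoi polyhedron, Witness complex, Euler's formula, Lifetime of connections.

## 1. DELAUNAY TRIANGULATION AND THE SIZE OF HEBBIAN NETWORKS

Many methods of clustering, interpolation, and path planning work on a graph that records which reference points are neighbors. Their cost depends on the number of edges of this graph. The usual notion of neighborhood for *pointers* $\mathbf w_1,\dots,\mathbf w_N\in\mathbb R^D$ comes from the Voronoi polyhedra

$$V_i=\{\mathbf v\in\mathbb R^D:\ \|\mathbf v-\mathbf w_i\|\le\|\mathbf v-\mathbf w_k\|\ \text{ for all }k\},\tag{1}$$

whose adjacencies are the edges of the Delaunay triangulation. Martinetz and Schulten (1994) showed that these edges can be learned by joining, for each input pattern, its two closest pointers. Their *competitive Hebb rule* underlies topology representing networks, the growing neural gas (Fritzke, 1995), and witness complexes (de Silva & Carlsson, 2004).

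Martinetz and Schulten pointed out that Euler's formula guarantees linear storage only for $D=2$. Indeed, for $D\ge3$ a Delaunay triangulation can have order $N^2$ edges. A learning network, however, has seen only finitely many patterns, and it finds an edge only when a pattern falls into a certain region. This suggests a question that, to our knowledge, has not been asked: *how many connections can the rule create from $t$ random patterns if the pointers are placed in the worst possible way?*

Known subquadratic bounds for Delaunay triangulations restrict the pointers. They apply, for example, to random points in a ball (Dwyer, 1991), to points of small spread in $\mathbb R^3$ (Erickson, 2005), and to regular samples of a polyhedron (Amenta, Attali, & Devillers, 2012). Approximate Voronoi diagrams allow arbitrary points but replace the diagram by a different subdivision (Har-Peled, 2001). None of these results improves the trivial bound $\min(t,N^2)$ for the Hebb rule with arbitrary pointers.

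The closest earlier work concerns a single convex polyhedron. The packing argument of Dudley (1974) and of Bronshtein and Ivanov (1975) shows that only $O(\eta^{-(D-1)/2})$ of its facets can be such that dropping one lets the polyhedron grow by a relative distance $\eta$. Reisner, Schütt, and Werner (2001) give sharp estimates for dropping a facet. Applied to each Voronoi polyhedron separately, the packing argument yields $O(N^{2/(D+1)}t^{1-2/(D+1)})$ connections, as we explain in Section 3. We will show that for input of bounded density on a convex body the true worst-case order is

$$\min\{N^{2/D}\,t^{1-2/D},\ N^2\},\qquad t\ge N,\tag{2}$$

up to a factor $\log^{4/D}(2t/N)$. At $D=2$ the first term is Euler's bound. At $D=3$ it is $N^{2/3}t^{1/3}$, so a quadratic network requires about $N^4$ patterns.

In Section 2 we introduce *deep connections* and show that they account for almost all patterns. Section 3 counts the facets of a polyhedron that lie next to a ridge. In Section 4 we show that every deep connection produces such a facet at one of its two ends. Section 5 derives (2) and extends the upper bound to polyhedral manifolds. Section 6 treats connections with a finite lifetime.

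## 2. ALMOST ALL PATTERNS SELECT DEEP CONNECTIONS

Throughout, $D\ge3$ and logarithms are to base 2. The letter $C$ denotes positive constants that depend only on the dimension, unless stated otherwise. Except in Theorem 6, $M\subset\mathbb R^D$ is a convex body, that is, a compact convex set with interior points. The $N\ge2$ pointers are distinct, lie in $M$, and do not move. We consider the following procedure:

(i) start without connections;

(ii) draw a pattern $\mathbf v\in M$ from a fixed density, independently of all earlier patterns;

(iii) find the *winner* $i$ and the *runner-up* $j$, whose pointers are closest and second closest to $\mathbf v$;

(iv) connect $i$ and $j$ if they are not yet connected, and return to (ii).

Ties have probability zero. We write $p_{ij}$ for the probability that a pattern selects the unordered pair $\{i,j\}$, and $E_t$ for the expected number of connections after $t$ patterns.

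Distances are compared by the affine functions

$$g_{jk}(\mathbf x)=\|\mathbf x-\mathbf w_j\|^2-\|\mathbf x-\mathbf w_k\|^2 .$$

They satisfy

$$\nabla g_{jk}=2(\mathbf w_k-\mathbf w_j),\qquad g_{jk}(\mathbf w_j)=-\|\mathbf w_k-\mathbf w_j\|^2,\qquad g_{ik}=g_{ij}+g_{jk}.\tag{3}$$

The masked Voronoi polyhedron $Y_j=V_j\cap M$ is a convex body on which every $g_{jk}$ is nonpositive. Let $\mathbf c_j$ be its centroid, and put

$$L_{jk}=-g_{jk}(\mathbf c_j)>0\quad(k\ne j),\qquad Y_j^{s}=\mathbf c_j+s(Y_j-\mathbf c_j).$$

A convex body $K$ with centroid $\mathbf c$ satisfies $K-\mathbf c\subseteq-D(K-\mathbf c)$ (see Schneider, 2014). Hence every affine function $g$ that is nonpositive on $K$ obeys

$$(D+1)\,g(\mathbf c)\le g(\mathbf x)\le0\qquad(\mathbf x\in K).\tag{4}$$

Thus $L_{jk}$ measures the range of $g_{jk}$ on $Y_j$. We compare the margin of the winner over the runner-up with the ranges on both polyhedra.

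DEFINITION 1. *Let $0<\eta\le1$ and $i\neq j$. A pattern $\mathbf v\in M$ is $\eta$-deep for the ordered pair $(i,j)$ if*

$$g_{jk}(\mathbf v)\le0\ \ (k\ne i,j),\qquad g_{ji}(\mathbf v)\ge\eta\max(L_{ij},L_{ji}).\tag{5}$$

*The pair $(i,j)$ is $\eta$-deep if it has such a pattern. The connection $\{i,j\}$ is $\eta$-deep if $(i,j)$ or $(j,i)$ is.*

Depth is related to the *protection* of Delaunay simplices (Boissonnat, Dyer, & Ghosh, 2013), but it is measured relative to the two polyhedra, however elongated they are. Patterns that are not deep are confined to thin shells.

THEOREM 1. *Let $Z_k=Y_k^{1+\eta}\setminus Y_k^{1-\eta}$. Then $\operatorname{vol}Z_k\le2^D\eta\operatorname{vol}Y_k$. A pattern without ties that has winner $i$ and runner-up $j$ is either $\eta$-deep for $(i,j)$ or lies in $Z_i\cup Z_j$.*

*Proof.* The volume bound follows from $(1+\eta)^D-(1-\eta)^D\le2^D\eta$. For $\mathbf x\in M$ and $s\ge0$ we have

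$$g_{jk}(\mathbf x)\le0\ \ (k\ne i,j)\ \text{ and }\ g_{ji}(\mathbf x)\le sL_{ji}\quad\Longrightarrow\quad\mathbf x\in Y_j^{1+s},\tag{6}$$

because $(\mathbf x+s\mathbf c_j)/(1+s)$ then lies in $Y_j$.

Now let $\mathbf v$ have winner $i$ and runner-up $j$, so that $\mathbf v\in Y_i\setminus Y_j$. If $g_{ji}(\mathbf v)<\eta L_{ji}$, then $\mathbf v\in Z_j$ by (6). If $g_{ji}(\mathbf v)<\eta L_{ij}$, then $\mathbf v\in Z_i$, since $g_{ji}=-g_{ij}\ge\eta L_{ij}$ on $Y_i^{1-\eta}$. ∎

It remains to count the deep connections.

## 3. FACETS AND RIDGES OF A SINGLE POLYHEDRON

### 3.1. A Packing Argument

The first lemma is the argument of Dudley (1974) and Bronshtein and Ivanov (1975), in the form that we need.

LEMMA 1. *Let $0<\eta\le1$. For $a$ in a finite set $I$, let $\mathbf x_a$ be a point of the cube $[-1,1]^n$ and $\varphi_a$ an affine function with $|\varphi_a|\le1$ on the cube. If $\varphi_a(\mathbf x_a)\ge\eta$ and $\varphi_a(\mathbf x_b)\le0$ for all $b\ne a$, then $|I|\le C\eta^{-(n-1)/2}$.*

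*Proof.* We may assume $|I|\ge2$. Then $0<\|\nabla\varphi_a\|\le1$, and the unit vector $\mathbf u_a$ along $\nabla\varphi_a$ satisfies $\mathbf u_a\cdot(\mathbf x_a-\mathbf x_b)\ge\eta$ for $b\ne a$. The points $\mathbf y_a=\mathbf x_a+\mathbf u_a$ therefore have distance exactly 1 from the convex hull $Q$ of the $\mathbf x_b$, and

$$\|\mathbf y_a-\mathbf y_b\|^2\ge4(\mathbf x_a-\mathbf x_b)\cdot(\mathbf u_a-\mathbf u_b)\ge8\eta .$$

The open balls of radius $\sqrt\eta$ about the $\mathbf y_a$ are disjoint. They lie in the set where the distance from $Q$ differs from 1 by less than $\sqrt\eta$. By Steiner's formula this set has volume at most $C\sqrt\eta$. ∎

One linear condition, on the points or on the functions, saves one dimension.

LEMMA 2. *In Lemma 1 let $n=D$. Suppose that (a) all $\mathbf x_a$ lie on the boundary of the cube, or (b) all $\varphi_a$ lie in the kernel of one nonzero linear functional on the space of affine functions. Then $|I|\le C\eta^{-(D-2)/2}$.*

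*Proof.* In case (a), apply Lemma 1 to each of the $2D$ facets of the cube.

In case (b), write $\varphi_a(\mathbf x)=\boldsymbol\xi_a\cdot(\mathbf x,1)$. The vectors $\boldsymbol\xi_a$ have norm at most 1 and lie in a $D$-dimensional subspace of $\mathbb R^{D+1}$, which we identify isometrically with $\mathbb R^D$. Let $\mathbf X_a$ be the orthogonal projection of $(\mathbf x_a,1)$ to this subspace. Then $\boldsymbol\xi_a\cdot\mathbf X_b=\varphi_a(\mathbf x_b)$ and $0<\|\mathbf X_a\|_\infty\le\sqrt{D+1}$. Case (a) applies to the points $\mathbf X_a/\|\mathbf X_a\|_\infty$ and the functions $\mathbf X\mapsto\boldsymbol\xi_a\cdot\mathbf X/\sqrt D$, with $\eta/(D+1)$ in place of $\eta$. ∎

Both lemmas hold with any parallelepiped in place of the cube. For each convex body $K$, with centroid $\mathbf c$, we fix a parallelepiped $B$ such that

$$\mathbf c+2(K-K)\subset\operatorname{int}B\subset\mathbf c+C(K-K).$$

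It exists by John's ellipsoid theorem, and we call it the *frame* of $K$. If $g$ is nonconstant, affine, and nonpositive on $K$, we put $\hat g=g/|g(\mathbf c)|$. Then $\hat g(\mathbf c)=-1$, and (4) gives $|\hat g|\le C$ on $B$.

These facts already give a first count. A deep pattern for $(i,j)$ can be moved toward $\mathbf w_j$ until $g_{ji}=\eta L_{ji}$. By (6) it then lies in the frame of $Y_j$. Lemma 1 therefore allows at most $C\eta^{-(D-1)/2}$ deep pairs with runner-up $j$. Together with Theorem 1 and the choice $\eta=(N/t)^{2/(D+1)}$, this is the bound with exponent $1-2/(D+1)$ mentioned in Section 1.

For a single unit this count is sharp, as one sees from a pointer surrounded by evenly spread pointers on a sphere. An improvement must use both ends of a connection.

### 3.2. Facets Next to a Ridge

We single out the facets that meet a facet of markedly different direction, or of markedly different distance from a base point. Put $\kappa=1/50$.

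DEFINITION 2. *An affine function $h$ is similar to an affine function $g$ at the point $\mathbf w$ if, for some $\alpha>0$,*

$$\|\nabla h-\alpha\nabla g\|\le\kappa\alpha\|\nabla g\|,\qquad|h(\mathbf w)-\alpha g(\mathbf w)|\le\kappa\alpha|g(\mathbf w)| .$$

DEFINITION 3. *Let $K$ be a convex body with centroid $\mathbf c$ and frame $B$. Let $\mathcal G$ be a finite set of nonconstant affine functions that are nonpositive on $K$, and let $\mathbf w\in\mathbb R^D$. A point $\mathbf x\in B$ is a private point of depth $\eta$ for $g\in\mathcal G$ if $g(\mathbf x)\ge\eta|g(\mathbf c)|$ and all other members of $\mathcal G$ are nonpositive at $\mathbf x$. We call $g$ an $\eta$-ridge function of $(K,\mathcal G,\mathbf w)$ if it has such a point on $\partial B$, or on the zero set of some $h\in\mathcal G$ that is not similar to $g$ at $\mathbf w$.*

Similarity is a Euclidean notion, whereas depth is affine invariant. The next bound holds regardless of how elongated $K$ is.

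THEOREM 2. *For $0<\eta\le1$, the number of $\eta$-ridge functions of $(K,\mathcal G,\mathbf w)$ is at most $C\eta^{-(D-2)/2}\log(2/\eta)$.*

*Proof.* Choose a point $\mathbf x_g$ as in Definition 3 for each ridge function $g$. Lemma 2(a), applied to the functions $\hat g/C$, counts those with $\mathbf x_g\in\partial B$. For each of the others choose $h_g\in\mathcal G$ that vanishes at $\mathbf x_g$ and is not similar to $g$ at $\mathbf w$.

Consider the $D+1$ linear functionals given by evaluation at $\mathbf w$ and by the partial derivatives. At least one of them, say $\Lambda$, satisfies

$$|\Lambda\hat h_g-\Lambda\hat g|>\kappa|\Lambda\hat g|,\tag{7}$$

since otherwise Definition 2 would hold with $\alpha=h_g(\mathbf c)/g(\mathbf c)$. It suffices to count the $g$ that satisfy (7) for one fixed $\Lambda$.

Multiplying $\Lambda$ by a nonzero number does not affect (7). The affine functions with values in $[-1,0]$ on $B$ form a compact set that spans all affine functions. We may thus assume that $|\Lambda|\le1$ on this set and that $\Lambda\psi=1$ for one of its members $\psi$. Writing $\varphi=2\cdot\frac{\varphi-1}{2}+1$ shows that $|\Lambda\varphi|\le3$ whenever $|\varphi|\le1$ on $B$. Hence $|\Lambda\hat g|\le C$ for all $g\in\mathcal G$. Define

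$$\Lambda_\tau\varphi=\Lambda\varphi+\tau\varphi(\mathbf c),\qquad\tau_0=\eta/8 .$$

First consider the $g$ with $|\Lambda\hat g|\le\tau_0$. Put

$$\varphi_g=\hat g+\beta\psi,\qquad\beta=\frac{\tau_0-\Lambda\hat g}{1+\tau_0\psi(\mathbf c)}\in[0,\eta/2].$$

Then $\Lambda_{\tau_0}\varphi_g=0$, and $\Lambda_{\tau_0}\ne0$ because $\Lambda_{\tau_0}\psi>0$. Moreover $|\varphi_g|\le C$ on $B$, $\varphi_g(\mathbf x_g)\ge\eta/2$, and $\varphi_g(\mathbf x_{g'})\le0$ for $g'\ne g$. By Lemma 2(b) there are at most $C\eta^{-(D-2)/2}$ such $g$.

Now consider the $g$ with $|\Lambda\hat g|>\tau_0$. Call the numbers $\pm\tau_0(1+\kappa/4)^m$, $m=0,1,\dots$, *levels*. At most $C\log(2/\eta)$ levels lie in the bounded interval that contains the values $\Lambda\hat h$, $h\in\mathcal G$. As $\mu$ runs through $[0,1/2]$, the value of $\Lambda$ at $(1-\mu)\hat g+\mu\hat h_g$ sweeps an interval that starts at $\Lambda\hat g$. By (7) its length exceeds $\kappa|\Lambda\hat g|/2$, so it contains a level $\tau$.

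Let $\varphi_g$ be the combination with $\Lambda\varphi_g=\tau$. Since $\varphi_g(\mathbf c)=-1$, we have $\Lambda_\tau\varphi_g=0$. The functional $\Lambda_\tau$ is nonzero, because it takes different values at $\hat g$ and $\hat h_g$. Again $|\varphi_g|\le C$ on $B$ and $\varphi_g(\mathbf x_g)\ge\eta/2$. Also $\varphi_g(\mathbf x_{g'})\le0$ unless $g'=g$ or $g'=h_g$.

In the graph with edges $\{g,h_g\}$, no subgraph has more edges than vertices, so the graph can be properly colored with three colors. Lemma 2(b) applies to the functions of one color and one level. Summing over colors and levels completes the proof. ∎

## 4. DEEP CONNECTIONS ARE FEW

Suppose that a deep pair $(i,j)$ does not give a ridge function of the runner-up $j$. Then the facet between the two polyhedra is surrounded by facets whose pointers are all close to $\mathbf w_i$. Seen from $\mathbf w_i$, these pointers are much nearer than $\mathbf w_j$, so we expect a ridge at the winner. The proof makes this exact by shrinking the polyhedron of the winner.

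THEOREM 3. *For any $N$ distinct pointers in a convex body $M\subset\mathbb R^D$ and any $0<\eta\le1$, the number of $\eta$-deep pairs is at most*

$$CN\eta^{-(D-2)/2}\log^2(2/\eta).$$

*Proof.* Call a deep pair $(i,j)$ *of the first kind* if $g_{ji}$ is an $(\eta/4)$-ridge function of $(Y_j,\{g_{jk}:k\ne j\},\mathbf w_j)$. By Theorem 2 there are at most $CN\eta^{-(D-2)/2}\log(2/\eta)$ such pairs.

Let $(i,j)$ be a deep pair that is not of the first kind. Put $r=\|\mathbf w_i-\mathbf w_j\|$ and $L=\max(L_{ij},L_{ji})$. Let $\gamma$ be the integer power of 2 with

$$\eta L/4<\gamma\le\eta L/2 .$$

Moving a deep pattern toward $\mathbf w_j$ keeps it in $M$, preserves the inequalities $g_{jk}\le0$ for $k\ne i,j$, and lowers $g_{ji}$ to $-r^2$. Hence there are $\mathbf v,\mathbf y\in M$ that satisfy these inequalities, with $g_{ji}(\mathbf v)=2\gamma$ and $g_{ji}(\mathbf y)=\gamma$.

*(i) The view from the runner-up.* Let $B_j$ be the frame of $Y_j$, and let

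$$F=\{\mathbf x\in\mathbb R^D:\ g_{ji}(\mathbf x)=\gamma,\ \ g_{jk}(\mathbf x)\le0\ \text{ for }k\ne i,j\}.$$

The point $\mathbf y\in F$ lies in the interior of $B_j$. Otherwise the segment from $\mathbf c_j$ to $\mathbf y$ would meet $\partial B_j$ in a point $\mathbf x\in M\setminus Y_j^2$. By (6) we would have $g_{ji}(\mathbf x)>L_{ji}$, and the pair would be of the first kind.

Every point of $F\cap B_j$ is a private point of depth $\eta/4$ for $g_{ji}$. Therefore $F$ does not meet $\partial B_j$. Being convex, $F$ lies inside $B_j$ and is bounded.

Let $A$ be the set of those $k\ne i,j$ for which $g_{jk}$ vanishes somewhere on $F$. The other inequalities are strict on all of $F$ and hence redundant:

$$F=\{\mathbf x:\ g_{ji}(\mathbf x)=\gamma,\ \ g_{jk}(\mathbf x)\le0\ \text{ for }k\in A\}.\tag{8}$$

In particular, $A$ is not empty.

For $k\in A$ the function $g_{jk}$ is similar to $g_{ji}$ at $\mathbf w_j$, since the pair is not of the first kind. By (3) there is thus an $\alpha>0$ with

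$$\|(\mathbf w_k-\mathbf w_j)-\alpha(\mathbf w_i-\mathbf w_j)\|\le\kappa\alpha r,\qquad\big|\,\|\mathbf w_k-\mathbf w_j\|^2-\alpha r^2\big|\le\kappa\alpha r^2 .$$

These inequalities force $(1-\kappa)/(1+\kappa)^2\le\alpha\le(1+\kappa)/(1-\kappa)^2$, so $0.94<\alpha<1.07$. Consequently

$$\|\mathbf w_k-\mathbf w_i\|\le(\kappa\alpha+|\alpha-1|)\,r\le r/10\qquad(k\in A).\tag{9}$$

We also claim that

$$\gamma<r^2/4 .\tag{10}$$

The point $\mathbf m=\mathbf w_j+\theta(\mathbf w_i-\mathbf w_j)$ with $\theta=(1+\gamma/r^2)/2$ has $g_{ji}(\mathbf m)=\gamma$. If (10) fails, then $\theta\ge5/8$, and for $k\in A$ inequality (9) gives

$$\|\mathbf m-\mathbf w_k\|\le(|1-\theta|+1/10)\,r<\theta r=\|\mathbf m-\mathbf w_j\| .$$

So $g_{jk}(\mathbf m)>0$ for all $k\in A$, and $\mathbf m\neq\mathbf y$. By (8) the whole ray $\mathbf y+s(\mathbf y-\mathbf m)$, $s\ge0$, then lies in $F$. This contradicts the boundedness of $F$.

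*(ii) The shrunken polyhedron of the winner.* For $k\ne i$ put $f_k=g_{ik}+\gamma$, and define

$$X=\{\mathbf x:\ f_k(\mathbf x)\le0\text{ for all }k\ne i\},\qquad K=X\cap M .$$

Let $\mathcal G$ consist of those $f_k$ that vanish somewhere on $X$. The objects $X$, $K$, and $\mathcal G$ depend only on $i$ and $\gamma$. By (3),

$$f_j=\gamma-g_{ji},\qquad f_k=f_j+g_{jk}\quad(k\ne i,j).\tag{11}$$

Hence $F=X\cap\{f_j=0\}$, and $\mathcal G$ contains $f_j$ and all $f_k$ with $k\in A$.

Since $g_{ik}(\mathbf v)\le-2\gamma$ for all $k\ne i$, we have $\mathbf v\in K$ and $\frac12(\mathbf v+Y_i)\subseteq K\subseteq Y_i$. Thus $K$ is a convex body. Its centroid $\mathbf c$ and its frame $B$ satisfy

$$Y_i\subseteq2K-\mathbf v\subseteq\mathbf c+2(K-K)\subset\operatorname{int}B .$$

Applying (4) to $Y_i$ gives

$$|f_j(\mathbf c)|\le-g_{ij}(\mathbf c)\le(D+1)L .\tag{12}$$

*(iii) A ridge at the winner.* We show that $f_j$ is an $\eta'$-ridge function of $(K,\mathcal G,\mathbf w_i)$, where $\eta'=\eta/(8(D+1))$.

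Let $\mathbf z_0=(1-s)\mathbf v+s\mathbf w_j$ be the point with $g_{ji}(\mathbf z_0)=\gamma/2$. Then $s=3\gamma/(4\gamma+2r^2)$, and $sr^2>\gamma$ by (10). For $k\in A$, (9) gives

$$g_{jk}(\mathbf z_0)\le-s\|\mathbf w_k-\mathbf w_j\|^2\le-0.81\,\gamma .$$

By (11), $f_j(\mathbf z_0)=\gamma/2$ and $f_k(\mathbf z_0)<0$ for $k\in A$. Furthermore $g_{ik}(\mathbf z_0)\le-\gamma/2$ for all $k\neq i$, so $\mathbf z_0\in Y_i\subset\operatorname{int}B$.

Move from $\mathbf z_0$ along any ray in the hyperplane $f_j=\gamma/2$. Stop at the first point $\mathbf z$ that lies on $\partial B$ or on the zero set of some $f_k$ with $k\in A$. Then $f_k(\mathbf z)\le0$ for all $k\in A$. By (12), $f_j(\mathbf z)=\gamma/2\ge\eta'|f_j(\mathbf c)|$.

To see that $\mathbf z$ is private, let $f_l\in\mathcal G$ with $l\notin A\cup\{j\}$. Choose $\mathbf x\in X$ with $f_l(\mathbf x)=0$. Since $f_j(\mathbf x)\le0<f_j(\mathbf z)$, the segment from $\mathbf x$ to $\mathbf z$ contains a point $\mathbf x'$ with $f_j(\mathbf x')=0$. All $f_k$ with $k\in A$ are nonpositive on this segment, so $\mathbf x'\in F$ by (8) and (11). As $l\notin A$, we get $f_l(\mathbf x')=g_{jl}(\mathbf x')<0$. The affine function $f_l$ vanishes at $\mathbf x$ and is negative at $\mathbf x'$. Therefore $f_l(\mathbf z)<0$.

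It remains to check that no $f_k$ with $k\in A$ is similar to $f_j$ at $\mathbf w_i$. Suppose it were, with factor $\alpha$. The condition on the gradients gives $\|\mathbf w_k-\mathbf w_i\|\le(1+\kappa)\alpha r$. Together with (9) this yields

$$f_k(\mathbf w_i)=\gamma-\|\mathbf w_k-\mathbf w_i\|^2\ge-\tfrac1{10}(1+\kappa)\alpha r^2 .$$

The condition on the values, together with (10), yields

$$f_k(\mathbf w_i)\le(1-\kappa)\alpha(\gamma-r^2)<-\tfrac34(1-\kappa)\alpha r^2 .$$

These two inequalities are incompatible, so $f_j$ is a ridge function.

*(iv) Counting.* By Theorem 2, at most $C\eta^{-(D-2)/2}\log(2/\eta)$ of the pairs under consideration share the same $i$ and $\gamma$. Put

$$\Gamma_i=\max_{\mathbf x\in Y_i}\ \min_{k\ne i}\ \big(-g_{ik}(\mathbf x)\big).$$

The point $\mathbf v$ shows that $2\gamma\le\Gamma_i$, and (4) shows that $\Gamma_i\le(D+1)L_{ij}<4(D+1)\gamma/\eta$. For each $i$ this leaves at most $C\log(2/\eta)$ powers of 2 as possible values of $\gamma$. Summing over $\gamma$ and $i$ proves the theorem. ∎

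## 5. GROWTH OF THE NETWORK

### 5.1. Input on a Convex Body

For $\lambda\ge1$ we abbreviate

$$\Psi_D(\lambda)=\lambda^{1-2/D}\,(\log2\lambda)^{4/D}.$$

Theorems 1 and 3 now combine to give the main result.

THEOREM 4. *Let $N$ distinct pointers lie in a convex body $M\subset\mathbb R^D$, and let the input density be at most $\rho/\operatorname{vol}M$. For all $t\ge N$,*

$$E_t\le C\rho\,N\,\Psi_D(t/N)=C\rho\,N^{2/D}t^{1-2/D}\log^{4/D}(2t/N).$$

*The probability that pattern $t+1$ creates a new connection is at most $C\rho\,(N/t)^{2/D}\log^{4/D}(2t/N)$.*

*Proof.* For real $t\ge N$ let $\Phi(t)=\sum_{i<j}\min(1,tp_{ij})$. By Theorem 1, the connections that are not $\eta$-deep have total probability at most $2^D\rho\eta$. Theorem 3 therefore gives, for every $\eta\in(0,1]$,

$$\Phi(t)\le2^D\rho\,t\eta+CN\eta^{-(D-2)/2}\log^2(2/\eta).\tag{13}$$

With $\lambda=t/N$ choose $\eta=\min\{1,(\lambda^{-1}\log^22\lambda)^{2/D}\}$. Then $\eta\ge1/\lambda$, and

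$$\lambda\eta\le\Psi_D(\lambda),\qquad\eta^{-(D-2)/2}\log^2(2/\eta)\le\Psi_D(\lambda).\tag{14}$$

Since $\rho\ge1$, we obtain $\Phi(t)\le C\rho N\Psi_D(\lambda)$. The two claims follow from $E_t\le\Phi(t)$ and

$$\sum_{i<j}p_{ij}(1-p_{ij})^t\le\sum_{i<j}p_{ij}e^{-tp_{ij}}\le\Phi(t)/t.\qquad∎$$

To show that the exponent is sharp we use an unbalanced, higher-dimensional form of the classical example of points on two skew lines.

THEOREM 5. *Let the input be uniform on a convex body $M\subset\mathbb R^D$. There is a constant $c>0$, depending only on $M$, such that for all $t\ge N\ge2$ some $N$ pointers in $M$ have*

$$E_t\ge c\min\{N^{2/D}t^{1-2/D},\,N^2\}.$$

*Proof.* After a similarity transformation, $M$ contains $[-D,D]^D$. Write points as $(x,\mathbf y,z)\in\mathbb R\times\mathbb R^{D-2}\times\mathbb R$, and put

$$m=\big\lfloor\min\{(t/N)^{1/D},(N/2)^{1/(D-2)}\}\big\rfloor\ge1,\qquad n=N-m^{D-2}\ge N/2 .$$

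Divide $[0,1]$ into $n$ equal intervals and $[0,1]^{D-2}$ into $m^{D-2}$ equal cubes. Place a pointer at $(a,\mathbf 0,-1)$ for each midpoint $a$ of an interval, and at $(0,\mathbf b,1)$ for each center $\mathbf b$ of a cube.

Fix $a$ and $\mathbf b$. Consider patterns with $|x-a|<1/(2n)$ and $\|\mathbf y-\mathbf b\|_\infty\le1/(4m)$. The closest pointer of the first family is $(a,\mathbf 0,-1)$. The closest pointer of the second family is $(0,\mathbf b,1)$, and all other members of that family are farther by at least $1/(2m^2)$ in squared distance. The squared distance to $(a,\mathbf 0,-1)$ exceeds that to $(0,\mathbf b,1)$ by

$$4z+\|\mathbf y\|^2-x^2+(x-a)^2-\|\mathbf y-\mathbf b\|^2 .\tag{15}$$

Whenever (15) lies in $(0,1/(2m^2))$, the pattern selects these two pointers. This happens for $z$ in a subinterval of $[-D,D]$ of length $1/(8m^2)$.

The pair is thus selected on a set of volume at least $1/(2^{D+1}nm^D)\ge1/(2^{D+1}t)$. After $t$ patterns, each of the $nm^{D-2}$ pairs is connected with a probability bounded below in terms of $M$. Since $m$ is at least half the minimum in its definition, the claim follows. ∎

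Up to logarithmic factors, the earliest time at which a network can have order $N^2$ connections in expectation is therefore $N^{2+2/(D-2)}$.

The bound on the density cannot be omitted. Take $D=3$ and $n=m$ in the construction above, and let the input lie on the saddle $4z=x^2-y^2$, with $(x,y)$ uniform on $[0,1]^2$. If $|x-a|$ and $|y-b|$ are at most $1/(4m)$, then (15) has modulus at most $1/(16m^2)$, and the pair $a,b$ is selected. Order $N^2$ connections then appear within $N^2$ patterns.

### 5.2. Input on a Polyhedral Manifold

Martinetz and Schulten call pointers *dense* on a set $M$ if, for every $\mathbf v\in M$, the triangle spanned by $\mathbf v$ and its two closest pointers lies in $M$. On a piecewise flat $M$ this condition makes the intrinsic dimension the relevant one.

THEOREM 6. *Let $d\ge3$. Let $M\subset\mathbb R^D$ be a finite union of convex polytopes of dimensions between 1 and $d$, none of which meets the relative interior of another. Let the input distribution be a sum of measures of bounded density, one on each polytope. If the pointers lie in $M$ and are dense on $M$, then*

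$$E_t\le C'N\,\Psi_d(t/N)\qquad(t\ge N),$$

*where $C'$ depends only on $M$ and the input distribution.*

*Proof.* Let $Q$ be one of the polytopes and $H$ its affine hull. Near a point $\mathbf v$ of the relative interior of $Q$, the set $M$ coincides with $H$. The segments from $\mathbf v$ to its two closest pointers lie in $M$, so both pointers lie in $H$. Patterns from $Q$ thus select the same pairs as they would if only the pointers in $H$ were present.

If $\dim Q\le2$, at most $3N$ pairs are selected with positive probability, by Euler's formula. If $3\le\dim Q\le d$, the proof of (13) applies in the convex body $H\cap\operatorname{conv}M$ to the measure carried by $Q$, with $\dim Q$ in place of $D$. Summing over the polytopes gives

$$\Phi(t)\le C'\big(t\eta+N\eta^{-(d-2)/2}\log^2(2/\eta)\big)$$

for all $\eta\in(0,1]$. We conclude by (14), with $d$ in place of $D$. ∎

## 6. CONNECTIONS WITH A FINITE LIFETIME

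The algorithm of Martinetz and Schulten also removes connections. Each connection has an age, which is set to zero when a pattern selects it. The ages of all connections of the winner are then raised by one, and those of age greater than a lifetime $T$ are deleted. Thus $\{i,j\}$ is present exactly if it was selected by one of the last $T$ patterns won by $i$ or $j$.

In their simulations the final lifetime is $2N$. The next theorem shows that, for fixed pointers that share the input evenly, a lifetime independent of $N$ already serves most patterns. We write $p_i$ for the probability that $i$ wins.

THEOREM 7. *Assume the setting of Theorem 4, and let the connections have a constant integer lifetime $T\ge1$.*

*(a) If the input density is also at least $1/(\rho\operatorname{vol}M)$ on $M$, then at every time the expected number of connections is at most $C\rho^2N\,\Psi_D(T)$.*

*(b) If $p_i\le R/N$ for all $i$, and if $\lambda_1=T/(2R)\ge1$ and $\lambda_2=t/N\ge1$, then pattern $t+1$ finds its connection absent with probability at most*

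$$C\rho\,\big(\Psi_D(\lambda_1)/\lambda_1+\Psi_D(\lambda_2)/\lambda_2\big).$$

*Proof.* Extend the sequence of patterns into the infinite past by further independent patterns. Read backward from time $t$, the patterns won by $i$ or $j$ select $\{i,j\}$ independently, each with probability $\pi_{ij}=p_{ij}/(p_i+p_j)$.

(a) The connection is present with probability at most $\min(1,T\pi_{ij})$. If it is not $\eta$-deep, then almost every pattern that selects it lies in $Z_i\cup Z_j$, by Theorem 1. Hence

$$\sum_{\{i,j\}\text{ not deep}}\pi_{ij}\le\sum_k\frac{\Pr(\mathbf v\in Z_k)}{p_k}\le2^D\rho^2\eta N .$$

The deep connections are counted by Theorem 3. Now use (14) with $\lambda=T$.

(b) If $\{i,j\}$ is absent, then it was selected by none of the last $T$ patterns won by $i$ or $j$, or by none of the patterns $1,\dots,t$. The probability of this is at most

$$(1-\pi_{ij})^T+(1-p_{ij})^t\le e^{-N\lambda_1p_{ij}}+e^{-N\lambda_2p_{ij}}.$$

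Multiply by $p_{ij}$ and sum over all pairs. The result is at most $\Phi(N\lambda_1)/(N\lambda_1)+\Phi(N\lambda_2)/(N\lambda_2)$, which was bounded in the proof of Theorem 4. ∎

The exponent $1-2/D$ in (a) cannot be lowered. In the construction of Theorem 5 take $m\ge3$, $n=m^{D-2}$, $N=2n$, and $T=m^D$. Every pointer that is not at the border of its grid wins with probability $O(1/n)$, so a fixed fraction of the $n^2$ pairs has $\pi_{ij}$ at least of order $1/T$. For large $t$ the expected number of connections is therefore of order $N^2$, which is the order of $NT^{1-2/D}$.

## 7. SUMMARY AND CONCLUSION

We determined, up to a logarithmic factor, how fast the competitive Hebb rule can fill a network of $N$ fixed pointers when the input has bounded density on a convex body. In the worst case the mean degree grows like $(t/N)^{1-2/D}$ until the network is quadratic. This is the counterpart, for a network trained on finitely many patterns, of Euler's bound in the plane.

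The underlying statement is deterministic. For any pointers in a convex body, $O(N\eta^{-(D-2)/2}\log^2(2/\eta))$ connections join the two closest pointers of all patterns outside a fraction $O(\eta)$ of the volume. One unit can take part in order $\eta^{-(D-1)/2}$ deep connections, but the average unit cannot, because each deep connection produces a ridge at one of its two ends.

Three questions remain open. We do not know whether the logarithmic factor in Theorem 4 is needed. Our arguments rely on convexity and do not cover pointers on a curved manifold; the saddle of Section 5.1 shows that some condition tying the pointers to the manifold is necessary there. Finally, we have not treated pointers that move while the connections are being formed.
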